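\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\blockdiag}{blockdiag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Uniqueness of finest joint block diagonalizations via trace maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate function can be split into non-interacting parts by jointly
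block diagonalizing its Hessians. Ba, Melnyk, Wald and Steidl used the
structure theory of matrix $*$-algebras to show that the blocks of a finest
joint block diagonalization are unique up to order and orthogonal conjugation.
We give a short, self-contained proof of their theorem for arbitrary real
square matrices. It has two steps. First, we encode the two block
diagonalizations by symmetric matrices $S$ and $T$ and maximize $\tr(ST)$
without changing the blocks, which forces $ST=TS$. Then we observe that $S$
and $T$ must have the same eigenspaces. No representation theory is needed,
not even Schur's lemma.
\end{abstract}

%---------------------------------------------------------------------
\section{Introduction}
%---------------------------------------------------------------------
Functions of many variables are much easier to approximate and to integrate
if they are sums of terms with few variables each. Such a structure may be
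visible only in suitable coordinates. Ba, Melnyk, Wald and Steidl
\cite{BMWS2024} proposed a method for finding these coordinates. Its central
step computes an orthogonal matrix $U$ which brings sampled Hessians
$H_1,\ldots,H_N$ into a finest common block diagonal form, using algorithms
from \cite{MM2011,MKKK2010}. Afterwards, each block is sparsified on its own.
The matrix $U$ is not unique. The method is nevertheless well defined, since
by \cite[Theorem~3.11]{BMWS2024} the blocks are unique up to order and
orthogonal conjugation.

This uniqueness theorem is the subject of the present paper. Its proof in
\cite[Appendix~B]{BMWS2024} passes to the $*$-algebra generated by the $H_n$
and combines the theorems of Artin--Wedderburn and Skolem--Noether with
Schur's lemma and a structure theorem from \cite{MKKK2010}. The statement is
also accessible from earlier work. Sergeichuk \cite[Theorem~3.1]{Sergeichuk1998}
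derived its unitary analogue from a canonical form algorithm and treated real
matrices by complexification. The shortest earlier route known to us is the
textbook one: determine the multiplicity of each isomorphism type of blocks
from the dimensions of spaces of intertwiners, as in the proof of the
Krull--Remak--Schmidt theorem in \cite[Theorem~2.4.1]{Krause2008}, and then
make the resulting isomorphisms orthogonal, as in \cite[Lemma~A.4]{MKKK2010}.

These arguments sort the blocks into isomorphism types. We avoid this and
instead rotate one decomposition of $\R^d$ onto the other, which matches all
blocks at once. The rotation is found by maximizing a trace. The idea that
extremizing an inner product over a compact orbit produces commuting elements
is due to Hunt \cite{Hunt1956}, who used it to prove the conjugacy of maximal
tori. It is also the standard tool for conjugating maximal abelian spaces of
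symmetric matrices, see \cite[Proposition~A.1]{BL2017}, and it underlies
Brockett's double bracket flow \cite{Brockett1991}. Our contribution is the
observation that, once block diagonalizations are encoded by symmetric
matrices, Hunt's one-line computation replaces all of the algebra above.
\\[1ex]
\textbf{Outline of the paper.}
Section~\ref{sec:jbd} fixes the notation and states the theorem.
Section~\ref{sec:proof} contains the complete proof, compares it with the
textbook argument and records a stronger conclusion. The appendix is
independent of the rest. It gives a short argument for the estimates of ANOVA
and anchored summands in \cite[Theorem~2.6]{BMWS2024}, the other theorem of
that paper with a long proof.

%---------------------------------------------------------------------
\section{Finest joint block diagonalizations}\label{sec:jbd}
%---------------------------------------------------------------------
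We write $[d]\coloneqq\{1,\ldots,d\}$ and denote the orthogonal group by $O(d)$.
Throughout, $H_n\in\R^{d\times d}$, $n\in[N]$, are fixed matrices, not
necessarily symmetric. A subspace $E\subseteq\R^d$ is called \emph{invariant}
if $H_nE\subseteq E$ for all $n\in[N]$.

Let $U=(U^{(1)},\ldots,U^{(K)})\in O(d)$ be partitioned into groups of columns
$U^{(k)}\in\R^{d\times d_k^U}$ with $d_k^U\ge1$. We call the ranges of the
$U^{(k)}$ the \emph{block spaces} of $U$. They are all invariant if and only if,
for all $n\in[N]$,
\begin{equation}\label{eq:jbd}
  U^\tT H_nU=\blockdiag\big(H_n^{U,1},\ldots,H_n^{U,K}\big),
  \qquad H_n^{U,k}\coloneqq (U^{(k)})^\tT H_nU^{(k)}.
\end{equation}

\begin{definition}[Finest joint block diagonalization]\label{def:finest}
We call \eqref{eq:jbd} a \emph{joint block diagonalization}. It is
\emph{finest} if no block can be split, i.e., if no block space is the
orthogonal sum of two nonzero invariant subspaces.
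\end{definition}

\begin{remark}\label{rem:def}
In \cite[Definition~3.7]{BMWS2024}, the list of block sizes of a finest joint
block diagonalization is required to be minimal with respect to $\preceq$,
where $a\preceq b$ means that $b$ arises from $a$ by grouping the entries and
summing each group. This implies the condition in Definition~\ref{def:finest}:
if a block space splits, then an orthonormal basis adapted to the splitting
yields a strictly smaller list. Hence the theorem below contains
\cite[Theorem~3.11]{BMWS2024}. By Corollary~\ref{cor:refine}, the two
definitions are in fact equivalent.
\end{remark}

\begin{theorem}\label{thm:main}
Let $U_1,U_2\in O(d)$ provide finest joint block diagonalizations of $H_n$,
$n\in[N]$, with $K_1$ and $K_2$ blocks, respectively. Then $K_1=K_2\eqqcolon K$,
and there are a permutation $\sigma$ of $[K]$ and matrices
$V_k\in O(d_k^{U_1})$ with
\begin{itemize}
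  \item[i)] $d_k^{U_1}=d_{\sigma(k)}^{U_2}$ for all $k\in[K]$,
  \item[ii)] $H_n^{U_2,\sigma(k)}=V_k^\tT H_n^{U_1,k}V_k$ for all $k\in[K]$ and
  $n\in[N]$.
\end{itemize}
\end{theorem}

The proof follows in the next section. It works with the matrix
\begin{equation}\label{eq:label}
  S_U\coloneqq U\,\blockdiag\big(1\cdot I_{d_1^U},\,2\cdot I_{d_2^U},\ldots,
  K\cdot I_{d_K^U}\big)\,U^\tT ,
\end{equation}
which multiplies the $k$-th block space by $k$. It is symmetric, its
eigenspaces are exactly the block spaces of $U$, and by \eqref{eq:jbd} it
commutes with every $H_n$. A small example shows how it is used.

\begin{example}
Let $d=2$, $N=1$ and $H_1=I_2$. Both $U_1=I_2$ and the rotation $U_2$ by an
angle $\theta$ provide finest joint block diagonalizations. The blocks do not
depend on $\theta$, but the block spaces do. We have
$\tr(S_{U_1}S_{U_2})=5-\sin^2\theta$, and at every maximizer the block spaces
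of $U_2$ agree with those of $U_1$.
\end{example}

%---------------------------------------------------------------------
\section{Uniqueness via trace maximization}\label{sec:proof}
%---------------------------------------------------------------------
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $S\coloneqq S_{U_1}$.

\emph{Step 1: We may assume that $T\coloneqq S_{U_2}$ commutes with $S$.}
Both the hypothesis and the assertion depend only on the blocks. Therefore we
may replace $U_2$ by any element, partitioned in the same way, of the nonempty
compact set
\[
  \mathcal U\coloneqq\{U\in O(d):\ U^\tT H_nU=U_2^\tT H_nU_2
  \text{ for all }n\in[N]\}.
\]
We choose $U_2$ as a maximizer of $U\mapsto\tr(SS_U)$ on $\mathcal U$. The
matrix $C\coloneqq ST-TS$ is skew-symmetric and commutes with every $H_n$.
Thus $e^{tC}$ is orthogonal and commutes with every $H_n$, so that
$e^{tC}U_2\in\mathcal U$ for all $t\in\R$. By maximality,
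\[
  0=\frac{\dd}{\dd t}\Big|_{t=0}\tr\big(S\,e^{tC}Te^{-tC}\big)
   =\tr(SCT-STC)=\tr\big((TS-ST)C\big)=\tr(C^\tT C).
\]
Hence $C=0$.

\emph{Step 2: The block spaces now coincide.}
Let $E_k$, $k\in[K_1]$, and $F_l$, $l\in[K_2]$, be the block spaces of $U_1$
and $U_2$, i.e., the eigenspaces of $S$ and $T$. Since commuting symmetric
matrices have a common orthonormal eigenbasis, we obtain
\begin{equation}\label{eq:refine}
  E_k=\bigoplus_{l\in[K_2]}(E_k\cap F_l)
  \qquad\text{and}\qquad
  F_l=\bigoplus_{k\in[K_1]}(E_k\cap F_l).
\end{equation}
These are orthogonal sums of invariant subspaces. Both block diagonalizations
are finest, so each sum has exactly one nonzero summand, and
$E_k\cap F_l\neq\{0\}$ implies $E_k=E_k\cap F_l=F_l$. Consequently, $K_1=K_2$
and $E_k=F_{\sigma(k)}$ for a permutation $\sigma$, which gives i). The columns
of $U_1^{(k)}$ and of $U_2^{(\sigma(k))}$ are orthonormal bases of the same
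space, so that $U_2^{(\sigma(k))}=U_1^{(k)}V_k$ with $V_k\in O(d_k^{U_1})$.
Inserting this into \eqref{eq:jbd} gives ii).
\end{proof}

\begin{remark}[Comparison with the textbook argument]
Even in its most economical form, the representation-theoretic proof has to
show that
\begin{itemize}
  \item[a)] the block spaces are irreducible under the $H_n$ and $H_n^\tT$,
  \item[b)] nonzero intertwiners between them are invertible (Schur's lemma),
  \item[c)] each isomorphism type occurs equally often in both decompositions,
  \item[d)] isomorphic blocks are orthogonally conjugate.
\end{itemize}
None of these statements is used above. Repeated blocks require no counting,
and the $V_k$ are orthogonal from the outset. The tools used in their place
are the existence of a maximum on a compact set, the derivative of $e^{tC}$
and the spectral theorem.
\end{remark}

The assumption that the block diagonalizations are finest entered only after
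\eqref{eq:refine}. Therefore the same proof describes all joint block
diagonalizations in terms of a single finest one.

\begin{corollary}\label{cor:refine}
Let $U_1$ provide a finest and $U_2$ an arbitrary joint block diagonalization.
Then there exists $Q\in O(d)$ commuting with all $H_n$ such that every block
space of $QU_2$ is a sum of block spaces of $U_1$. In particular, the list of
block sizes of $U_1$ is the least one with respect to $\preceq$.
\end{corollary}

\begin{proof}
Let $\tilde U\in\mathcal U$ be the maximizer from Step~1 and
$Q\coloneqq\tilde UU_2^\tT$. The definition of $\mathcal U$ gives
$Q^\tT H_nQ=H_n$, and the block spaces $F_l$ of $\tilde U=QU_2$ fulfill
\eqref{eq:refine}. Since $U_1$ is finest, the first sum shows that each
$E_k\cap F_l$ is either $\{0\}$ or $E_k$, the latter for exactly one $l$. The
second sum now yields the claim.
\end{proof}

%---------------------------------------------------------------------
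%---------------------------------------------------------------------
\appendix
\section{Estimates of ANOVA and anchored summands}
%---------------------------------------------------------------------
Let $D\coloneqq\prod_{j\in[d]}[a_j,b_j]$ have side lengths
$L_j\coloneqq b_j-a_j>0$, and let $\|\cdot\|_p$ be the norm of $L^p(D)$. In the
\emph{anchored} case, the operator $P_j$ fixes the variable $x_j$ at a point
$c_j\in[a_j,b_j]$. In the \emph{ANOVA} case, it averages over
$x_j\in[a_j,b_j]$. In both cases the $P_j$ commute, and the summands of the
decomposition of $f$ are, see \cite{KSWW2010},
\begin{equation}\label{eq:summand}
  f_\uu\coloneqq\prod_{j\notin\uu}P_j\prod_{j\in\uu}(\Id-P_j)f,
  \qquad\uu\subseteq[d].
\end{equation}

\begin{proposition}\label{prop:bound}
Let $\vv\subseteq\uu\subseteq[d]$ and $f\in C^{|\vv|}(D)$. Let $p=\infty$ in
the anchored case and $p\in\{1,\infty\}$ in the ANOVA case. Then, with
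$\partial_\vv\coloneqq\prod_{j\in\vv}\partial_j$, we have
\[
  \|f_\uu\|_p\le 2^{|\uu|-|\vv|}\,\|\partial_\vv f\|_p\prod_{j\in\vv}L_j .
\]
\end{proposition}

\begin{proof}
For continuous $h$ and the stated $p$, we have $\|P_jh\|_p\le\|h\|_p$ and thus
$\|(\Id-P_j)h\|_p\le2\|h\|_p$. Further, $P_jh(x)$ is a value, or an average of
values, of $h$ on the segment through $x$ in the $j$-th direction. For
$h\in C^1(D)$, this gives
\[
  |(\Id-P_j)h|\le\int_{a_j}^{b_j}|\partial_jh|\,\dd x_j
  \qquad\text{and hence}\qquad
  \|(\Id-P_j)h\|_p\le L_j\|\partial_jh\|_p .
\]
Now remove the factors in \eqref{eq:summand} one at a time. Use the first norm
estimate for $j\notin\uu$, then the second for $j\in\uu\setminus\vv$, and
finally the third for $j\in\vv$, noting that $\partial_j$ commutes with $P_i$
for $i\neq j$.
\end{proof}

\begin{remark}
On the unit cube, these are exactly the three estimates of
\cite[Theorem~2.6]{BMWS2024}. On general boxes, the volume factors printed
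there need a correction, which Proposition~\ref{prop:bound} supplies. Indeed,
for $f(x)=x$ on $[0,L]$ and $\uu=\vv=\{1\}$, the ANOVA summand has supremum
norm $L/2$. The printed bound ii) equals $1$ for the normalized Lebesgue
measure and $L^2$ for the ordinary one, so it fails for $L>2$ and for $L<1/2$,
respectively.
\end{remark}

\end{document}
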